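# Sparse federated sharpness-aware minimization at a fixed radius: exact convergence, a critical radius, and the price of mask ties

Claude

*Autonomous unpublished manuscript*

**eTOC blurb.** Guarantees for sparse federated sharpness-aware training either shrink the perturbation radius or leave an error that never decays. This work determines when that error can be removed, and how large it must be otherwise.

**Highlights**

- A sparse federated method converges at every fixed radius, at two gradients per step on average
- With a frozen mask, the exact worst-case loss is tractable up to a sharp critical radius
- With a free mask, the additional error is proportional to the fraction of nearly tied coordinates

**THE BIGGER PICTURE** Sharpness-aware methods train a model to tolerate small changes of its weights. Their usual analysis treats these changes as errors, so it cannot show that the method does what it was designed to do. We analyze the intended objective instead. Disagreement between clients turns out to help, because it keeps local gradients large, and large gradients make the worst perturbation easy to find.

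## SUMMARY

Jiang, Ma, Zeng and Ying state a convergence rate for sparse Unified Sharpness Aware Minimization (sUSAM) with radius $\rho=R^{-1/2}$, where $R$ is the number of rounds. For $L$-smooth losses and fixed $\rho$, the best earlier guarantees known to us leave an error floor of order $L^2\rho^2$. We give a variant of sUSAM that converges with no floor, at rate $O(R^{-1/2})$ and at every radius, for a smooth majorant of the worst-case loss over $k$-sparse perturbations. For the worst-case loss itself, we show that the optimal floor has order
$$
(L\rho-\gamma_0)_+^2+L^2\rho^2\,\frac{n_0}{k}.
$$
Here $\gamma_0$ bounds from below the norm of the $k$ largest coordinates of a local gradient, and $n_0$ bounds the number of near ties at the top-$k$ cut. Our method attains this floor with polynomially many queries, independently of the dimension. Beating either term by more than a constant factor takes exponentially many queries for any randomized algorithm. Without ties, the floor vanishes exactly when $\rho\le\gamma_0/L$.

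**Keywords:** Federated Learning; Sharpness-Aware Minimization; Sparse Perturbation

## 1 INTRODUCTION

Sharpness-aware minimization (SAM) [2] seeks weights whose loss stays low under every perturbation of norm at most $\rho$. FedSAM [3] runs it on each client. The UFPS framework [1] adds a mask, so that only the largest gradient coordinates are perturbed. The resulting optimizer is sUSAM.

Theorems 2 and 3 of [1] treat $N$ clients, $S$ of which take $K$ local steps in each round. Their leading terms are $(RKN)^{-1/2}$ for full participation and $(RKS)^{-1/2}+\sqrt{K/(RS)}$ for partial participation. Both rates take $\rho=R^{-1/2}$, whereas the experiments use $\rho=0.7$.

*A fixed radius raises two difficulties: a biased ascent step and a nonconcave inner problem.* Existing analyses pay $L^2\rho^2$ for them. A guarantee at that scale is also met by any stationary point of the unperturbed loss (Note S1). It therefore cannot separate SAM from ordinary training.

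We address the second difficulty with a concave relaxation, and the first by stopping the ascent at a random time. Our contributions are:

- We propose randomized sparse SAM (rsSAM) and prove convergence without a floor, at every radius, for full and partial participation (Theorems 1 and 2).
- For the exact sparse worst-case loss, we replace $L^2\rho^2$ by an explicit floor. It is never of larger order, and it is zero when local gradients are large and untied.
- We prove matching lower bounds for all randomized algorithms. They identify the critical radius with its exact constant (Theorem 3).

## 2 RELATED WORK

### 2.1 Sharpness-Aware Minimization

Sparse perturbations come from Mi et al. [4], and the batch-wise objective is studied in [6]. Si and Yun [5] prove an $O(L^2\rho^2)$ floor for normalized SAM at a fixed radius and show that it is tight for that algorithm. See [7, 8] for further results on floors and vanishing perturbations. Multi-step ascent has been proposed before, for example in [9].

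### 2.2 Federated Learning

The analysis in [1] adapts that of FedSAM [3]. The recent bound for FedVSSAM [10] has a nonvanishing term. Sun and Tao [11] review the FedSMOO bound, which contains $L^2\rho^2$, and note that a fixed-radius guarantee for a robust objective needs a separate argument. Our treatment of local steps follows Karimireddy et al. [12]. Momentum and control variates improve the vanishing terms for ordinary smooth objectives [13].

### 2.3 Min-Max Problems and Randomized Estimators

The closest work on the worst-case loss is by Ostrovskii, Barazandeh and Razaviyayn [14]. Their Taylor surrogates give a floor of order $L^2\rho^2$, or order $\rho^3$ under higher smoothness. Their tightness results concern the Taylor reduction, and not arbitrary algorithms.

We borrow several tools. The concave penalty is that of Sinha, Namkoong and Duchi [15]. Polyak [16] observed that optimization over a small ball around a nonstationary point behaves like a convex problem. The convex hull of the sparse ball is the $k$-support ball [17]. Randomized telescoping is due to McLeish [18] and to Rhee and Glynn [19], and has been applied to inner optimization problems in [20, 21]. Hiding a bump is a classical lower-bound technique [22]. What is new here is the floor in terms of gradient size and ties, a federated method attaining it, and its optimality.

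## 3 RESULTS

### 3.1 Motivating example

One ascent step fails even when gradients are large. Take $L=\rho=K=1$, two participating clients, exact gradients and an all-ones mask. Let
$$
f_1(x,y)=3x+4y+h(x),\qquad f_2(x,y)=-\tfrac{18}5x-4y,
$$
where $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise. The average $f$ is bounded below, and Assumptions 1–4 of [1] hold.

At the origin, client 1 perturbs by $(3/5,4/5)$ and obtains the gradient $(18/5,4)$. This cancels the gradient of client 2, so sUSAM never moves, whatever its learning rates. Yet $\|\nabla f(0)\|=3/10$. Hence the fixed-radius inequality in the proof of [1, Theorem 2] cannot hold, since its right side can be made arbitrarily small. An example in [5] leads to the same conclusion.

The origin is not stationary for the average worst-case loss $W$ either. The first coordinate $p$ of client 1's true maximizer satisfies $p=(3+p)/\sqrt{16+(3+p)^2}$. This gives successively $p>0$, $p>3/5$ and $p>2/3$. By Lemma S3.2, $W$ is differentiable, and $\|\nabla W(0)\|=(p-3/5)/2>1/30$. Theorem 1 has zero floor on this problem.

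### 3.2 Problem formulation

Let $f_i(w)=\mathbb E_{\xi\sim P_i}\ell(w;\xi)$ on $\mathbb R^d$, where $\xi$ is a mini-batch. Put $f=\frac1N\sum_if_i$ and $F=f(w^0)-\inf f<\infty$. The following hold for all $w$.

**Assumption 1 (Smoothness).** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2 (Heterogeneity).** $\frac1N\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma_g^2$.

**Assumption 3 (Noise).** Under $P_i$, $\nabla\ell(w;\xi)$ has mean $\nabla f_i(w)$ and variance at most $\sigma^2$.

The noise assumption in [1, 3] concerns normalized gradients. It holds with $\sigma_l=2$ for noise of any size, so we use the standard variance bound. We do not need Assumption 4 of [1].

Client $i$ has a binary mask $m_i$ with at least $k$ ones. For a radius $\rho>0$, its perturbation set is
$$
\mathcal C_i=\{\delta:\ \delta=m_i\odot\delta,\ \|\delta\|_0\le k,\ \|\delta\|\le\rho\}.
$$
If $m_i$ has exactly $k$ ones, the mask is *frozen*. If $m_i$ is all ones, the mask is *free* and the support is chosen afresh at every step. The worst-case loss is
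$$
W(w)=\frac1N\sum_{i=1}^N\mathbb E_{\xi\sim P_i}\max_{\delta\in\mathcal C_i}\ell(w+\delta;\xi).\tag{1}
$$
Its *client-wise* version has $f_i$ in place of $\ell(\cdot;\xi)$. For $k=d$, that version is the FedSAM objective.

Since $W$ may be nonsmooth, we measure stationarity by
$$
\mathcal G(w)=2L\sup_z\big\{W(w)-W(z)-L\|z-w\|^2\big\}.\tag{2}
$$
If $W$ is $L$-smooth, then $\frac13\|\nabla W\|^2\le\mathcal G\le\|\nabla W\|^2$. In general, $4\mathcal G$ dominates the squared Moreau-envelope gradient used in [14, 23] (Note S1).

Two statistics of a gradient $u$ at client $i$ govern the floor. Let $|u|_{(1)}\ge|u|_{(2)}\ge\cdots$ be the magnitudes of the entries of $m_i\odot u$, padded with zeros. The *margin* and the *tie count* are
$$
\gamma(u)=\Big(\sum_{j\le k}|u|_{(j)}^2\Big)^{1/2},
$$
$$
n(u)=\#\Big\{1\le j\le k:\ |u|_{(k+j)}>0,\ \ |u|_{(k+1-j)}-|u|_{(k+j)}<\tfrac{2L\rho}{\sqrt k}\Big\}.
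$$
A frozen mask always has $n(u)=0$.

### 3.3 Randomized Sparse Sharpness Aware Minimization

**Relaxing the inner problem.** Fix $\lambda\in(L,2L]$ and put $\kappa=L/\lambda$ and $\tau=1/(1-\kappa)$. Let $\mathcal D_i$ be the convex hull of $\mathcal C_i$, and let $\Pi_i$ be the projection onto it. Define
$$
\psi_i(w;\xi)=\max_{\delta\in\mathcal D_i}\Big\{\ell(w+\delta;\xi)+\frac\lambda2\big(\rho^2-\|\delta\|^2\big)\Big\}.\tag{3}
$$
Put $\Psi_i=\mathbb E_\xi\psi_i$ and $\Psi=\frac1N\sum_i\Psi_i$, so that $\Psi\ge W$. Write $\delta^*$ for the maximizer in (3) and $u_i^*(w;\xi)=\nabla\ell(w+\delta^*;\xi)$.

**Stopping the ascent at random.** At a point $w$, the client draws $\xi$ and an independent integer $T\ge0$ with $\Pr(T\ge j)=\kappa^j$. From $\delta_0=0$ it computes, for $j\le T$,
$$
u_j=\nabla\ell(w+\delta_j;\xi),\qquad \delta_{j+1}=\Pi_i(u_j/\lambda).\tag{4}
$$
It returns
$$
\hat u=u_0+\sum_{j=1}^T\kappa^{-j}(u_j-u_{j-1}).\tag{5}
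$$
This uses $\tau$ gradients in expectation. For $\lambda=2L$ the cost is two, as for sUSAM.

For a frozen mask, $\Pi_i(u/\lambda)=\rho\,(m_i\odot u)/\max\{\lambda\rho,\|m_i\odot u\|\}$. For a free mask, the projection needs no gradient queries. It reduces to the proximal map in [17] and a scalar search, and we treat it as exact.

**Federated updates.** In round $r$ the server samples a set $\mathcal S^r$ of $S$ clients uniformly without replacement. Each starts from $w_{i,0}=w^r$ and takes $K$ steps $w_{i,t+1}=w_{i,t}-\eta_l\hat u_{i,t}$. The server sets
$$
w^{r+1}=w^r+\frac{\eta_g}S\sum_{i\in\mathcal S^r}(w_{i,K}-w^r).
$$
The output $\hat w$ is uniform on $\{w^0,\dots,w^{R-1}\}$.

### 3.4 Main results

Let $\chi=(N-S)/(N-1)$, with $\chi=0$ when $S=N$. Fix any positive $\Delta\ge F+\rho(\sqrt{2LF}+\sigma_g+\sigma)$. For a noise level $\nu$, put
$$
\Lambda=\tau L,\qquad \zeta=\sigma_g+L\rho,\qquad V=\frac{\nu^2}{SK}+\frac{\chi\zeta^2}S.
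$$
Choose the learning rates so that
$$
\eta_l\le\frac1{10\sqrt R\,K\Lambda},\qquad \eta:=\eta_g\eta_lK=\min\Big\{\frac1{12\Lambda},\sqrt{\frac\Delta{\Lambda VR}}\Big\}.\tag{6}
$$
Define the rate and the floor function by
$$
\mathcal R(\nu)=10\sqrt{\frac{\Lambda\Delta V}R}+\frac{48\Lambda\Delta}R+\frac{\zeta^2+\nu^2/K}{5R},
$$
$$
\mathcal E(u)=4\big(\lambda\rho-\gamma(u)\big)_+^2+3L^2\rho^2\,\frac{n(u)}k.
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and every $\ell(\cdot;\xi)$ is $L$-smooth. Take $\nu=\sigma+2L\rho$ and the learning rates (6). For every $\rho>0$ and $1\le S\le N$, rsSAM satisfies*
$$
\mathbb E\|\nabla\Psi(\hat w)\|^2\le\mathcal R(\nu),\tag{7}
$$
$$
\mathbb E\,\mathcal G(\hat w)\le2\mathcal R(\nu)+\frac1N\sum_i\mathbb E\,\mathcal E\big(u_i^*(\hat w;\xi_i)\big),\tag{8}
$$
$$
\mathbb E\|\nabla f(\hat w)\|^2\le2\mathcal R(\nu)+2L^2\rho^2,\tag{9}
$$
*where $\xi_i\sim P_i$ is independent of $\hat w$.*

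No condition on margins or ties is imposed. The floor in (8) is at most $19L^2\rho^2$, and it involves only gradients within distance $\rho$ of the output. For a frozen mask and $\lambda=2L$, every batch with $\|m_i\odot\nabla\ell(\hat w;\xi)\|\ge3L\rho$ contributes zero.

The next theorem needs only the smoothness assumed in [1]. Modify the estimator as follows. Let $u_j$ be the mean of $\lceil\kappa^{-j}\rceil$ fresh stochastic gradients at $w+\delta_j$, and cap $T$ at $J=\lceil\tau\ln(SKR)\rceil$.

**Theorem 2.** *Under Assumptions 1–3 alone, define $W$, $\Psi$ and $u_i^*$ client-wise. Put $M=L\rho+2\tau\sigma$ and $\nu=2M\sqrt{\ln(eSKR)}$. The modified method satisfies (7)–(9) with $\mathcal R(\nu)+8M^2/(SKR)$ in place of $\mathcal R(\nu)$. A local step uses at most $\tau\ln(eSKR)+2$ stochastic gradients in expectation.*

Let $\mathcal P(\gamma_0,n_0)$ be the class of problems covered by either theorem in which every gradient $u$ of every perturbed loss, at every point, has $\gamma(u)\ge\gamma_0$ and $n(u)\le n_0$. On this class, take $\lambda=L+\min\{L,\epsilon/(4\rho)\}$ and $R$ large enough that the vanishing terms in (8) sum to at most $\epsilon^2/2$. Then
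$$
\mathbb E\,\mathcal G(\hat w)\le\epsilon^2+8(L\rho-\gamma_0)_+^2+3L^2\rho^2\frac{n_0}k.\tag{10}
$$
The expected number of queries is polynomial in $1/\epsilon$ and the problem constants. It does not depend on $d$ or $k$. Both remaining terms are necessary.

**Theorem 3.** *Let $L,\rho>0$ and $\gamma_0\ge0$, and let the masks be free. Consider any randomized algorithm that queries exact values and gradients of the client losses at arbitrary points, and makes at most $Q$ queries in expectation on each instance.*

*(a) If $\gamma_0<L\rho$, $35\le k\le d$ and $Q\le e^{(k-1)/4}$, then on some instance in $\mathcal P(\gamma_0,0)$ its output satisfies*
$$
\mathbb E\,\mathcal G(\hat w)\ge10^{-6}(L\rho-\gamma_0)^2.
$$
*The same holds with a frozen mask.*

*(b) If $34\le n_0\le k$, $d\ge k+n_0$ and $Q\le e^{n_0/4}$, then, however large $\gamma_0$ is, on some instance in $\mathcal P(\gamma_0,n_0)$,*
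$$
\mathbb E\,\mathcal G(\hat w)\ge10^{-6}L^2\rho^2\,n_0/k.
$$

*The instances have two convex clients, $F=\sigma=0$ and $\sigma_g\le850\max\{\gamma_0,L\rho\}$.*

So without ties, $\gamma_0/L$ is the exact critical radius. Up to and including it, any accuracy is reachable with polynomially many queries. Above it, sufficiently small accuracies need $e^{\Omega(k)}$ queries. Strictly below it, the choice $\lambda=\min\{2L,\gamma_0/\rho\}$ gives $\Psi=W$, and (7) bounds $\mathbb E\|\nabla W(\hat w)\|^2$ directly.

### 3.5 Comparison with the state of the art

| Result | Objective | Floor at fixed $\rho$ | Lower bound applies to |
|---|---|---|---|
| sUSAM [1] | $f$ | rate stated for $\rho=R^{-1/2}$ | none given |
| SAM [5] | $f$ | $L^2\rho^2$ | SAM |
| FedSMOO, see [11] | $f$ | $L^2\rho^2$ | none given |
| First-order surrogate [14] | worst-case loss | $L^2\rho^2$ | the Taylor reduction |
| Equation (7) | majorant $\Psi$ | $0$ | not applicable |
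| Equation (10) | sparse worst-case loss | $(L\rho-\gamma_0)_+^2+L^2\rho^2n_0/k$ | all subexponential algorithms |

With $\lambda=2L$ and $\rho=R^{-1/2}$, inequality (9) gives
$$
\mathbb E\|\nabla f(\hat w)\|^2=O\Big(\frac1{\sqrt{RKS}}+\sqrt{\frac\chi{RS}}+\frac1R\Big).
$$
This recovers the leading order stated in [1], without its factor $\sqrt K$ under partial participation. That factor was already known to be removable for FedAvg [12]. The advance lies in (7), (8) and Theorem 3.

## 4 Discussion

The floor shows how the mask affects convergence. For a given gradient, the top-$k$ mask maximizes the margin among frozen masks. Freeing the mask protects against more perturbations, at a cost proportional to the fraction of near ties.

The results have limits. They concern a modified optimizer, as Section 3.1 shows they must, and do not cover the separately augmented ascent data of [1]. With a free mask, the relaxed perturbation can have more than $k$ nonzero entries. Margins vanish at interpolating solutions, where our floor returns to order $L^2\rho^2$. Finally, optimality is proved for the floor only, and not for the vanishing terms or their dependence on $\tau$.

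## SUPPLEMENTAL INFORMATION

### Note S1. Notations and the stationarity measure

In Lemmas S2.1, S3.1 and S3.2 we drop the client index and write $\ell$ for one $L$-smooth function, either $\ell(\cdot;\xi)$ or $f_i$.

The function $W$ is $L$-weakly convex, being an average of maxima of $L$-smooth functions. Each $\ell(\cdot+\delta)-\ell$ is $L\rho$-Lipschitz, and hence so is $W-f$. Inserting this in (2) gives $\mathcal G\le(\|\nabla f\|+L\rho)^2$.

Let $z$ attain the supremum in (2). Then $P=2L(w-z)\in\partial W(z)$ is the Moreau-envelope gradient, and
$$
\tfrac14\|P\|^2\le\mathcal G(w)\le\|P\|^2+2L\rho\|P\|.
$$
The left inequality is the $L$-strong convexity of $W+L\|\cdot-w\|^2$. For the right one, use $\|\nabla f(z)\|\le\|P\|+L\rho$ and
$$
W(w)-W(z)\le(\|\nabla f(z)\|+L\rho)\|w-z\|+\tfrac L2\|w-z\|^2.
$$
Thus the critical radius is the same for both measures.

### Note S2. The relaxation and its estimator

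**Lemma S2.1.** *The function $\psi$ is $\Lambda$-smooth, with $\nabla\psi=u^*$ and $\delta^*=\Pi(u^*/\lambda)$. Moreover,*
$$
\|u^*-\nabla\ell(w)\|\le L\rho,\qquad 0\le\psi(w)-\ell(w)-\tfrac\lambda2\rho^2\le\rho\|\nabla\ell(w)\|,
$$
*and, for every vector $u$,*
$$
\big\|\nabla\ell\big(w+\Pi(u/\lambda)\big)-u^*\big\|\le\kappa\|u-u^*\|.\tag{11}
$$

*Proof.* The maximand in (3) is $(\lambda-L)$-strongly concave, so $\delta^*$ is unique. Its optimality condition is $\delta^*=\Pi(u^*/\lambda)$. Danskin's theorem gives $\nabla\psi=u^*$. Since $\Pi$ is nonexpansive, we obtain (11) and
$$
\|u^*(w)-u^*(w')\|\le L\|w-w'\|+\kappa\|u^*(w)-u^*(w')\|.
$$
This proves $\Lambda$-smoothness. The gradient bound follows from $\|\delta^*\|\le\rho$. The lower bound on $\psi$ follows by taking $\delta=0$, and the upper bound from smoothness and $\lambda>L$. ∎

**Lemma S2.2.** *Fix $w$ and a client $i$. In Theorem 1, $\hat u$ has mean $\nabla\Psi_i(w)$ and variance at most $\nu^2$. In Theorem 2, its squared bias is at most $M^2/(SKR)$, its variance is at most $\nu^2$, and its cost is as stated.*

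*Proof.* Put $a_j=\kappa^{-j}\mathbf 1\{T\ge j\}$ and $\theta=1/\kappa-1$. Then $(a_j)$ is a martingale with $a_0=1$ and $\mathbb Ea_j^2=\kappa^{-j}$. Its increments are orthogonal, with $\mathbb E(a_j-a_{j-1})^2=\theta\kappa^{1-j}$.

Regard the $u_j$ as generated for all $j$, independently of $T$, and put $r_j=u^*-u_j$. Summation by parts shows that the estimator capped at $J$ satisfies
$$
\hat u^{(J)}-u^*=\sum_{j=1}^J(a_j-a_{j-1})r_{j-1}-a_Jr_J.\tag{12}
$$

For Theorem 1, condition on $\xi$. By (11), $\|r_j\|\le\kappa^jL\rho$. As $J\to\infty$, the last term of (12) tends to zero in mean square and the sum converges in mean square. Also $\hat u^{(J)}=\hat u$ once $J\ge T$. Hence $\mathbb E_T\hat u=u^*$ and
$$
\mathbb E_T\|\hat u-u^*\|^2\le\theta L^2\rho^2\sum_{j\ge0}\kappa^j=\lambda L\rho^2\le2L^2\rho^2.
$$
Over $\xi$, the variance of $u^*$ is at most $\mathbb E\|u^*-\nabla f_i\|^2\le(\sigma+L\rho)^2$. The total is at most $(\sigma+2L\rho)^2$.

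For Theorem 2, let $e_j=(\mathbb E\|r_j\|^2)^{1/2}$. We have $e_0\le L\rho+\sigma$, and (11) gives $e_j\le\kappa e_{j-1}+\sigma\kappa^{j/2}$. Since $(1-\sqrt\kappa)M\ge\sigma$, induction yields $e_j\le M\kappa^{j/2}$.

By (12), the bias is $-\mathbb Er_J$. Its squared norm is at most $M^2\kappa^J\le M^2/(SKR)$. Since $\theta\le2/\tau\le1$, (12) also gives
$$
\mathbb E\|\hat u^{(J)}-u^*\|^2\le M^2(\sqrt{\theta J}+1)^2\le4M^2\ln(eSKR).
$$
The expected cost is $\sum_{j\le J}\kappa^j\lceil\kappa^{-j}\rceil\le J+1+\tau\le\tau\ln(eSKR)+2$. ∎

### Note S3. From the relaxation to the sparse worst-case loss

**Lemma S3.1 (Rounding).** *Let $\delta=\Pi(u/\lambda)$. There is a random $\tilde\delta\in\mathcal C$ of norm $\rho$ such that $e=\mathbb E\tilde\delta-\delta$ and $\omega=\rho^2-\|\mathbb E\tilde\delta\|^2$ satisfy*
$$
\langle u-\lambda\delta,e\rangle=0,\qquad \|e\|\le\frac{(\lambda\rho-\gamma(u))_+}\lambda,\qquad \omega\le\rho^2\frac{n(u)}k.
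$$

*Proof.* Work in the coordinates of the mask. If $u=0$, take any fixed point of $\mathcal C$ of norm $\rho$.

Otherwise $\delta\ne0$. Choose $t\in(0,\rho]$ so that $\delta/t$ lies on the boundary of $\mathcal D/\rho$. The projection condition gives
$$
u=\lambda\delta+\mu q,
$$
where $\mu\ge0$ and $q$ is an outer normal to $\mathcal D/\rho$ at $\delta/t$, scaled so that $\gamma(q)=1$. If $t<\rho$, then $\delta$ is interior and $\mu=0$.

The point $\delta/t$ is a convex combination of points of $\mathcal C/\rho$, each of which must maximize $\langle q,\cdot\rangle$. These maximizers are the restrictions $q_I$ of $q$ to sets $I$ of $k$ largest coordinates in magnitude. Thus $\delta=t\,\mathbb Eq_I$ for a random such $I$. Take $\tilde\delta=\rho q_I$.

Then $e=(\rho-t)\delta/t$, so $\|e\|\le\rho-t$. If $t=\rho$, then $e=0$. If $t<\rho$, then $u=\lambda\delta$ and $\gamma(u)\le\|u\|\le\lambda t$. This proves the first two claims.

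Put $\pi_j=\Pr(j\in I)$ and $q_0=|q|_{(k)}\le k^{-1/2}$. Call $j$ fractional if $0<\pi_j<1$. Every fractional index has $|q_j|=q_0$, so
$$
\omega=\rho^2q_0^2\sum_j\pi_j(1-\pi_j).
$$
We may assume $q_0>0$. From $|u_j|=|q_j|(\mu+\lambda t\pi_j)$ we see that:

- indices with $\pi_j=1$ have $|u_j|\ge(\mu+\lambda t)q_0$;
- indices with $\pi_j=0$ have $|u_j|\le\mu q_0$;
- fractional indices lie strictly between these two values.

Let $p_1$ and $p_2$ be the sums of $\pi_j$ and of $1-\pi_j$ over fractional indices. Both are integers, since $\sum_j\pi_j=k$. The fractional indices occupy the ranks $k-p_1+1,\dots,k+p_2$ of $u$. Their magnitudes are positive and differ by less than $\lambda tq_0\le2L\rho/\sqrt k$. Therefore
$$
n(u)\ge\min\{p_1,p_2\}\ge\sum_j\pi_j(1-\pi_j).\qquad∎
$$

**Lemma S3.2.** *For every $w$,*
$$
\mathcal G(w)\le2\|\nabla\Psi(w)\|^2+\bar{\mathcal E}(w),\qquad \bar{\mathcal E}(w):=\frac1N\sum_i\mathbb E_\xi\,\mathcal E\big(u_i^*(w;\xi)\big).
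$$
*If $\bar{\mathcal E}(w)=0$, then $W(w)=\Psi(w)$ and $W$ is differentiable at $w$ with $\nabla W(w)=\nabla\Psi(w)$.*

*Proof.* Apply Lemma S3.1 to $u^*$, for which $\delta=\delta^*$. For any $y$,
$$
\begin{aligned}
\max_{c\in\mathcal C}\ell(w+y+c)
&\overset{(a)}\ge\ell(w+\delta^*)+\langle u^*,y+e\rangle-\tfrac L2\big(\|y+e\|^2+\omega\big)\\
&\overset{(b)}=\psi(w)+\langle u^*,y\rangle-\tfrac L2\|y+e\|^2-\tfrac\lambda2\|e\|^2-\tfrac{\lambda+L}2\omega\\
&\overset{(c)}\ge\psi(w)+\langle u^*,y\rangle-\tfrac{3L}4\|y\|^2-\frac{\mathcal E(u^*)}{2L}.
\end{aligned}
$$
Step (a) averages the smoothness lower bound at $w+\delta^*$ over $c=\tilde\delta$, whose variance is $\omega$. Step (b) uses $\rho^2=\omega+\|\delta^*+e\|^2$ and $\langle u^*,e\rangle=\lambda\langle\delta^*,e\rangle$. Step (c) uses $\|y+e\|^2\le\frac32\|y\|^2+3\|e\|^2$, Lemma S3.1, $L(\lambda+3L)\le4\lambda^2$ and $\lambda+L\le3L$.

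Averaging over batches and clients gives
$$
W(w+y)\ge\Psi(w)+\langle\nabla\Psi(w),y\rangle-\tfrac{3L}4\|y\|^2-\frac{\bar{\mathcal E}(w)}{2L}.\tag{13}
$$
Since $W(w)\le\Psi(w)$, it follows that
$$
W(w)-W(w+y)-L\|y\|^2\le-\langle\nabla\Psi(w),y\rangle-\tfrac L4\|y\|^2+\frac{\bar{\mathcal E}(w)}{2L}.
$$
Maximizing over $y$ proves the bound. If $\bar{\mathcal E}(w)=0$, then (13) and $W\le\Psi$ place $W$ between two smooth functions with the same value and gradient at $w$. ∎

### Note S4. Proof of Theorems 1 and 2

By Lemma S2.1, each $\Psi_i$ is $\Lambda$-smooth and $\|\nabla\Psi_i-\nabla f_i\|\le L\rho$. Consequently
$$
\frac1N\sum_i\|\nabla\Psi_i-\nabla\Psi\|^2\le\frac1N\sum_i\|\nabla\Psi_i-\nabla f\|^2\le\zeta^2.
$$
The same lemma and $\|\nabla f(w^0)\|^2\le2LF$ give $\Psi(w^0)-\inf\Psi\le\Delta$. Let $b$ bound the bias in Lemma S2.2. Thus $b=0$ for Theorem 1 and $b^2=M^2/(SKR)$ for Theorem 2.

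Condition on $w^r$, and imagine that all $N$ clients run their local steps, independently of $\mathcal S^r$. Write
$$
\hat u_{i,t}=\nabla\Psi_i(w^r)+d_{i,t}+\epsilon_{i,t}.
$$
Here the $\epsilon_{i,t}$ are martingale differences, independent across clients, with second moments at most $\nu^2$. The remainders satisfy $\|d_{i,t}\|\le b+\Lambda\|w_{i,t}-w^r\|$. Put
$$
X=\|\nabla\Psi(w^r)\|^2,\quad Y=\frac1{NK}\sum_{i,t}\mathbb E\|d_{i,t}\|^2,\quad Z=\zeta^2+\frac{\nu^2}K,\quad \alpha=\eta_lK\Lambda\le\frac1{10}.
$$

**Client drift.** Summing the local updates gives
$$
\mathbb E\|w_{i,t}-w^r\|^2\le3\eta_l^2\Big(K^2\|\nabla\Psi_i(w^r)\|^2+K\sum_{t'}\mathbb E\|d_{i,t'}\|^2+K\nu^2\Big).
$$
Averaging over $i$ and $t$ yields $Y\le2b^2+6\alpha^2(X+Y+Z)$. Hence
$$
Y\le3b^2+7\alpha^2(X+Z).\tag{14}
$$

**Descent.** We have $w^{r+1}=w^r-\eta\bar u$, where $\bar u$ averages the $SK$ estimators of the sampled clients. By Jensen's inequality, $\|\mathbb E\bar u-\nabla\Psi(w^r)\|^2\le Y$. The variance formula for sampling without replacement gives $\mathbb E\|\bar u\|^2\le3(X+Y+V)$. Therefore
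$$
\begin{aligned}
\mathbb E\Psi(w^{r+1})-\Psi(w^r)
&\overset{(a)}\le-\tfrac\eta2X+\tfrac\eta2Y+\tfrac32\Lambda\eta^2(X+Y+V)\\
&\overset{(b)}\le-\tfrac{3\eta}8X+\tfrac{5\eta}8Y+\tfrac32\Lambda\eta^2V\\
&\overset{(c)}\le-\tfrac\eta4X+\eta(2b^2+5\alpha^2Z)+\tfrac32\Lambda\eta^2V.
\end{aligned}
$$
Step (a) is smoothness with Young's inequality. Step (b) uses $\eta\le1/(12\Lambda)$. Step (c) uses (14) and $\alpha\le1/10$.

Summing over rounds and inserting (6),
$$
\mathbb E\|\nabla\Psi(\hat w)\|^2\le\frac{4\Delta}{\eta R}+6\Lambda\eta V+20\alpha^2Z+8b^2\le\mathcal R(\nu)+8b^2.
$$
This is (7) for both theorems. Lemma S3.2 gives (8), and $\|\nabla f-\nabla\Psi\|\le L\rho$ gives (9). ∎

### Note S5. Proof of Theorem 3

The rescaling $\ell\mapsto L\rho^2\ell(\cdot/\rho)$ lets us take $L=\rho=1$. Both parts use one construction.

**The hidden bump.** For parameters $s\in(0,1]$ and $r>0$, put
$$
a=1-\frac s2,\qquad H=\frac{sr^2}{64},\qquad \varepsilon=\frac H{4ar}.
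$$
Then $a\varepsilon r=H/4$ and $\varepsilon^2\le H/256$. For $v\in\{\pm p^{-1/2}\}^p$, define on $\mathbb R^p$
$$
B(z)=H\big(1-4\|z\|^2/r^2\big)_+^2,\qquad h_v(z)=\frac a2\|z\|^2+B(z-rv).
$$
The function $B$ is continuously differentiable. Off the sphere $\|z\|=r/2$, its Hessian eigenvalues lie in $[-s/4,s/2]$. So $h_v$ is convex and $1$-smooth, with minimum $h_v(0)=0$. Also $B(z)\ge H-\frac s8\|z\|^2$.

Let $A\in\mathbb R^{p\times d}$ have orthonormal rows, and let $Ag=0$. The two clients are
$$
f_\pm(w)=h_v(Aw)\pm\langle g,w\rangle.
$$
With $w^0=0$, we have $F=\sigma=0$ and $\sigma_g=\|g\|$. In both parts, $\mathcal C$ has a symmetry that preserves $A\delta$ and negates $\langle g,\delta\rangle$. Hence $W(w)=U(Aw)$, where
$$
U(z)=\max_{\delta\in\mathcal C}\big\{\langle g,\delta\rangle+h_v(z+A\delta)\big\}
$$
is convex. Put $\phi(\delta)=\langle g,\delta\rangle+\frac a2\|A\delta\|^2$.

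**Lemma S5.1.** *Suppose $p\ge34$ and there is a number $\phi^*$ with the following properties.*

*(i) For every $v$, some $\delta_v\in\mathcal C$ has $A\delta_v=rv$ and $\phi(\delta_v)=\phi^*$.*

*(ii) Every $\delta\in\mathcal C$ has $\phi(\delta)\le\phi^*+H/64$ and $\phi(\delta)+a\varepsilon\|A\delta\|\le\phi^*+H/2$.*

*Then any algorithm with $Q\le e^{p/4}$ has $\mathbb E\,\mathcal G(\hat w)\ge H/1280$ for some $v$.*

*Proof.* We first bound $U$ at $z^*=-\varepsilon v$. There the maximand equals
$$
\phi(\delta)-a\varepsilon\langle A\delta,v\rangle+\tfrac a2\varepsilon^2+B\big(A\delta-(r+\varepsilon)v\big).
$$
If the bump term is zero, (ii) bounds this by $\phi^*+H/2+H/512$. Otherwise $\langle A\delta,v\rangle\ge r/2$, and the bound is $\phi^*+H/64-H/8+H/512+H$. Thus $U(z^*)\le\phi^*+\frac9{10}H$.

Now suppose $z=Aw$ satisfies $\langle z,v\rangle\ge0$. Choosing $\delta_v$ gives
$$
U(z)\ge\phi^*+\tfrac a2\|z\|^2+B(z)\ge\phi^*+H+\tfrac18\|z\|^2.
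$$
So $D:=U(z)-U(z^*)\ge H/10+\|z\|^2/8$, and
$$
\|z-z^*\|^2\le2\|z\|^2+2\varepsilon^2\le16D.
$$
Use the point $w+\frac1{32}A^\top(z^*-z)$ in (2). Convexity of $U$ yields
$$
\mathcal G(w)\ge2\Big(\frac D{32}-\frac{16D}{32^2}\Big)=\frac D{32}\ge\frac H{320}.\tag{15}
$$

Draw $v$ uniformly. Compare the true run with a run that uses the same internal randomness on the instance without the bump. This second run is independent of $v$. Consider three events.

1. *None of the first $8Q$ queries of the second run meets the bump.* Meeting it at $z$ requires $\langle z/\|z\|,v\rangle\ge\sqrt3/2$. By Hoeffding's inequality this has probability at most $e^{-3p/8}$. So the event fails with probability at most $8e^{-p/8}\le1/8$.
2. *If the second run stops, its output $w$ has $\langle Aw,v\rangle\ge0$.* By symmetry of $v$, this fails with probability at most $1/2$.
3. *The true run makes at most $8Q$ queries.* By Markov's inequality, this fails with probability at most $1/8$.

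All three hold with probability at least $1/4$. The two runs then coincide and (15) applies. Since $\mathcal G\ge0$, averaging over $v$ proves the lemma. ∎

**Part (a).** Take $p=k-1$, let $A$ select the first $k-1$ coordinates, and let $g$ equal $\gamma_0$ in coordinate $k$ and zero elsewhere. The symmetry negates coordinate $k$. Every gradient is supported on the first $k$ coordinates and has norm at least $\gamma_0$. So the instance lies in $\mathcal P(\gamma_0,0)$, and freezing the mask on these coordinates leaves $W$ unchanged. Set
$$
s=1-\gamma_0,\qquad r^2=1-\frac{\gamma_0^2}{a^2}=\frac{s(1-3s/4)}{(1-s/2)^2}\ge s.
$$
Write $t=\|A\delta\|$ and $c_t=\sqrt{1-t^2}$, so that $c_r=\gamma_0/a$. Then
$$
\phi(\delta)\le\tfrac a2t^2+\gamma_0c_t=\phi^*-\tfrac a2(c_t-c_r)^2,\qquad \phi^*=\frac a2+\frac{\gamma_0^2}{2a}.
$$
Equality with $\phi^*$ holds at $\delta_v=(rv,c_r,0,\dots,0)$. This gives (i) and the first half of (ii).

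If $t\le2r$, then $a\varepsilon t\le H/2$. If $t>2r$, then $c_r-c_t\ge(t^2-r^2)/2\ge3t^2/8$. Since $\varepsilon\le sr/128\le r^3/128$,
$$
\tfrac a2(c_t-c_r)^2\ge\tfrac{9a}{16}r^3t\ge a\varepsilon t.
$$
So (ii) holds. As $H\ge s^2/64$, Lemma S5.1 gives $\mathbb E\,\mathcal G\ge(1-\gamma_0)^2/81920$.

**Part (b).** Take $p=n_0$, $s=1$, $r^2=n_0/(2k)$ and $\Gamma=\max\{\gamma_0,600\}$. Thus $a=1/2$ and $\varepsilon=r/128$. Let
$$
(Aw)_j=\frac{w_{2j-1}-w_{2j}}{\sqrt2}\qquad(1\le j\le n_0),
$$
and let $g$ equal $\Gamma/\sqrt k$ on the first $k+n_0$ coordinates and zero elsewhere. The symmetry swaps the two coordinates of each pair and then negates the whole vector.

Every gradient $u$ is supported on $k+n_0$ coordinates, so $n(u)\le n_0$. Since $Ag=0$,
$$
\gamma(u)^2\ge\frac k{k+n_0}\|u\|^2\ge\frac k{k+n_0}\|g\|^2=\Gamma^2.
$$
The instance therefore lies in $\mathcal P(\gamma_0,n_0)$, and $\sigma_g\le\sqrt2\,\Gamma$.

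For a set $I$ of $k$ of these coordinates, put $c_I=\mathbf 1_I/\sqrt k$. Then $\langle g,c_I\rangle=\Gamma$ and $\|Ac_I\|\le r$. To obtain $\delta_v$, let $I$ contain all $k-n_0$ unpaired coordinates and one coordinate from each pair, chosen by the sign of $v_j$. This proves (i) with $\phi^*=\Gamma+ar^2/2$.

For (ii), coordinates beyond $k+n_0$ have no effect, so assume $\delta$ is supported in such a set $I$. Put $x=\|\delta-c_I\|$. Then $\langle g,\delta\rangle\le\Gamma(1-x^2/2)$ and $\|A\delta\|\le r+x$. For $\beta\in\{0,\varepsilon\}$,
$$
\begin{aligned}
\phi(\delta)+a\beta\|A\delta\|
&\le\phi^*+a\beta r+a(r+\beta)x-\tfrac{\Gamma-a}2x^2\\
&\le\phi^*+a\beta r+\frac{a^2(r+\varepsilon)^2}{2(\Gamma-a)}
\le\phi^*+a\beta r+\frac H{64},
\end{aligned}
$$
where the last step uses $\Gamma\ge600$. Since $a\varepsilon r=H/4$, (ii) follows. Finally $H=n_0/(128k)$, so Lemma S5.1 gives $\mathbb E\,\mathcal G\ge n_0/(163840\,k)$. ∎
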